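# Non-Adaptive Distributed Proximal Methods: a Conservation Law for Linear Rates and a Universal Momentum Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the agents of a fixed undirected network can solve a decision-coupled problem with local proximal steps, when all coefficients of the algorithm are chosen in advance. Each strictly complementary linear program over a network has an angle $\theta$ that measures its conditioning. We prove that if a linear non-adaptive method guarantees a primal-dual decay exponent $r(\theta)\ge0$ per proximal step on all such programs with angle at least $\theta$, then
$$\int_0^{\pi/2}\frac{r(\theta)}{\sin^2\theta}\,d\theta\le\frac\pi2,$$
whatever its memory, penalty parameters and number of communication rounds. Proximal-Tracking and P-EXTRA meet this bound with equality, with $r(\theta)\approx\theta^2/2$ for small $\theta$. We also introduce a distributed scheme whose state remains bounded for arbitrary momentum coefficients. With a suitable schedule it reproduces any such guarantee of any linear non-adaptive method, while converging on every solvable convex problem that satisfies the usual relative interior condition. Under an error bound with modulus $\sin\theta<1/2$, it achieves globally, up to a factor 19, every nondecreasing $r$ allowed by the integral. In particular, an exponent of order $\theta/\log^\gamma(1/\theta)$ is attainable in this class if and only if $\gamma>1$.

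*Key words:* Distributed Optimization; Proximal Algorithm; Linear Convergence; Momentum; Fundamental Limitations.

## 1 Introduction

Networked devices often have to agree on one decision while each keeps its own cost and constraints. Algorithms for this task are easiest to deploy when nothing has to be tuned, because no agent knows the conditioning of the overall problem and adapting a common parameter takes network-wide coordination. This paper asks how fast an algorithm can be when its coefficients are fixed before the problem is known.

P-EXTRA [19] and the Proximal-Tracking algorithm of Falsone and Prandini [7] handle non-smooth costs and different local constraints with a constant penalty parameter. Linear convergence of the latter is studied in [22]. The experiments on linear programs in [7] suggest that the asymptotic rate does not depend on the penalty, and that Proximal-Tracking is the faster of the two. The first observation has a centralized counterpart: the Douglas–Rachford method contracts by the cosine of an angle $\theta$ for two subspaces [4], and locally for nondegenerate polyhedral problems [10]. Each digit of accuracy then costs about $\theta^{-2}$ iterations, for every choice of the penalty.

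Momentum is the usual remedy, but its convergence theory restricts either the coefficients [1] or the size of the extrapolation [18]. Standard inertia can also fail to accelerate on polyhedral problems [14]. Restarts reduce the cost to order $\theta^{-1}$ [2,12], provided that the conditioning is known or that a global measure of progress is monitored. For gradient-type methods, searching over or interleaving restart periods removes the need for problem constants at a logarithmic cost [8,17]. Lower bounds for non-adaptive gradient methods are derived by polynomial approximation in [3]. These works do not determine which rates a single non-adaptive proximal method can guarantee at all levels of conditioning simultaneously.

We answer this question for linear methods, with three results.

1. On strictly complementary linear programs, all rate guarantees obey one integral inequality with a sharp constant. Proximal-Tracking saturates it, so its worst-case rate can be improved at some angles only by worsening it at others.
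2. One momentum scheme, called Proximal-Lattice, reproduces each of these guarantees exactly. It converges under the assumptions of [7] for any penalty, and each agent stores four vectors and transmits one per iteration.
3. Up to an absolute constant, the same inequality is sufficient for global linear rates on convex problems with an error bound.

To the best of our knowledge, the first two results are new, also for centralized splitting. The integral is a relative of Bode's sensitivity integral [5] and of Ingham's condition on Fourier decay [9]. The second result uses the classical factorization of lossless filters [21], which also underlies quantum signal processing [13]. Our contribution there is to realize the factors by steps that are stable on nonlinear problems. The third result combines known tools, the Halpern bound of [11] and interleaved restarts, and its role is to match the integral.

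The inequality concerns the joint error on decisions and multipliers. It does not apply to methods that adapt their coefficients to the data, such as the adaptive restarts of [2,12].

Section 2 describes the setting. Section 3 derives the algorithm and states and proves the results. Section 4 applies them to two examples, and Section 5 concludes.

**Notation.** For agent variables, dropping the agent index means stacking over the network. We write $\partial$ for the subdifferential, $\mathcal I_X$ for the indicator function of $X$, $\operatorname{relint}$ for the relative interior, and $\mathbb 1$ for a vector of ones. The pseudoinverse, adjoint and range of $M$ are $M^\dagger$, $M^*$ and $\operatorname{ran}M$. Logarithms are natural unless a base is shown.

## 2 Preliminaries

### 2.1 Optimization Problem and Assumptions

A group of $N\ge2$ agents has to solve
$$\min_{y\in\mathbb R^n}\ \sum_{i=1}^N f_i(y)\quad\text{subject to}\quad y\in\bigcap_{i=1}^N X_i.\tag{$\mathcal P$}$$

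**Assumption 1 (Convexity and solvability).** Each $f_i:\mathbb R^n\to\mathbb R$ is convex, each $X_i$ is closed and convex, $\bigcap_i\operatorname{relint}X_i\neq\emptyset$, and $\mathcal P$ has an optimal solution. □

Set $\varphi_i=f_i+\mathcal I_{X_i}$ and $\varphi(x)=\sum_i\varphi_i(x_i)$ for $x\in\mathbb R^{Nn}$. The map
$$\operatorname{prox}_c(u)=\operatorname*{argmin}_x\ \varphi(x)+\tfrac1{2c}\|x-u\|^2$$
is evaluated by the agents in parallel. The primal-dual solution set is
$$\mathcal S=\Big\{(x^\star,v^\star):\ x^\star=\mathbb 1\otimes y^\star,\ v^\star\in\partial\varphi(x^\star),\ \textstyle\sum_i v_i^\star=0\Big\}.$$
By [16, Theorem 23.8], $\mathcal S$ is non-empty, and the vectors $y^\star$ that occur in it are the optimal solutions of $\mathcal P$.

### 2.2 Distributed Computation Framework

**Assumption 2 (Network).** The communication graph is fixed, undirected and connected, and has all self-loops. The matrix $\mathcal W=[w_{ij}]$ is symmetric, doubly stochastic and positive semi-definite, and $w_{ij}>0$ exactly on the edges. □

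Let $W=\mathcal W\otimes I_n$ and $L=I-W\succeq0$. Then $\ker L$ consists of the consensus vectors, and $\operatorname{ran}L$ of the vectors whose blocks sum to zero. An *instance* is a problem together with a network, satisfying Assumptions 1 and 2.

### 2.3 Proximal-Tracking and P-EXTRA

The Proximal-Tracking iterates satisfy $g_0=v_0$ and
$$x_{k+1}=Wx_k-cg_{k+1},\qquad g_{k+1}=Wg_k+v_{k+1}-v_k,\qquad v_{k+1}\in\partial\varphi(x_{k+1}).\tag1$$
On every instance and for every $c>0$, the pair $(x_k,v_k)$ converges to a point of $\mathcal S$ [7, Theorem 1 and its proof].

P-EXTRA, with mixing matrices $2\mathcal W-I$ and $\mathcal W$, iterates the map
$$J(\xi,\eta)=(Wx,\ \eta-Lx),\qquad x=\operatorname{prox}_c(\xi+\eta).\tag2$$
We regard $J$ as a map on $H=\operatorname{ran}W\times\operatorname{ran}L$, with the norm
$$\|(\xi,\eta)\|^2=\xi^\top W^\dagger\xi+\eta^\top L^\dagger\eta .$$
Distances and adjoints in $H$ always refer to this norm. We set $Z=\{(x^\star,cv^\star):(x^\star,v^\star)\in\mathcal S\}\subset H$.

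### 2.4 Linear Methods and Their Rates

**Definition 1 (Angle).** An instance is *regular* if every $\varphi_i$ is polyhedral and strict complementarity holds, that is, $v^\star\in\operatorname{relint}\partial\varphi(x^\star)$ for all $(x^\star,v^\star)\in\mathcal S$. For each solution, let $\Pi$ be the orthogonal projector whose kernel is the subspace parallel to $\partial\varphi(x^\star)$. Only finitely many projectors arise. The *angle* $\theta\in(0,\pi/2]$ is defined by taking $\sin^2\theta$ to be the smallest positive eigenvalue of the matrices $\Pi L\Pi$. If there is none, $\theta=\pi/2$. □

The angle depends on the active constraints and on the network, but not on $c$.

**Definition 2 (Linear method).** A *linear (non-adaptive) method* computes
$$x_j=\operatorname{prox}_{c_j}\Big(\sum_{l<j}\Lambda_{jl}(W)x_l\Big),\qquad \hat x_k=\sum_{l\le k}\Phi_{kl}(W)x_l,\qquad \hat v_k=\sum_{l\le k}\Psi_{kl}(W)x_l,\tag3$$
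with all indices starting at 1. The penalties $c_j>0$ and the real polynomials $\Lambda_{jl},\Phi_{kl},\Psi_{kl}$ do not depend on the instance. The error $\varepsilon_k$ after $k$ proximal steps is the Euclidean distance of $(\hat x_k,\hat v_k)$ from $\mathcal S$. □

This class allows unlimited memory, time-varying coefficients, and any finite number of communication rounds between proximal steps. It contains (1) and (2) started from zero, the output of (2) being $(\xi_k,\eta_k/c)$.

**Definition 3 (Attainable rate).** A method *attains* a nondecreasing function $r:(0,\pi/2)\to[0,\infty)$ if, for every $\theta$ and every regular instance with angle at least $\theta$,
$$\liminf_{k\to\infty}\ -\tfrac1k\log\varepsilon_k\ \ge\ r(\theta).\tag4$$
We call $r$ *attainable* if some linear method attains it. □

## 3 Proximal-Lattice Distributed Algorithm

### 3.1 Algorithm Derivation and Interpretation

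We add a momentum variable $s\in H$ to the estimate $z\in H$. Suppose that $J$ is evaluated at $u=z+ts$, for any real $t$, and let $e=J(u)-u$. By Lemma 1 below, every pair $(z^\star,0)$ with $z^\star\in Z$ belongs to the half-space
$$\{(z',s'):\ \langle e,\ z'+ts'-J(u)\rangle\ge0\}.$$
The pair $(z,s)$ lies outside it unless $e=0$. Reflecting $(z,s)$ across the boundary therefore cannot increase its distance from any $(z^\star,0)$, and neither can shrinking $s$. This gives
$$\begin{aligned}u_k&=z_k+t_ks_k, & e_k&=J(u_k)-u_k, & z_{k+1}&=z_k+\tfrac{2}{1+t_k^2}e_k,\\ \tilde s_{k+1}&=s_k+\tfrac{2t_k}{1+t_k^2}e_k, & s_{k+1}&=\beta_k\tilde s_{k+1}.\end{aligned}\tag5$$
The *schedule* $(t_k,\beta_k)\in\mathbb R\times[0,1]$ is common to all agents. Algorithm 1 is the share of (5) executed by agent $i$.

> **Algorithm 1** Proximal-Lattice
>
> 1. **Initialization:** $z_{i,0}=(\xi_{i,0},\eta_{i,0})=0$ and $s_{i,0}=0$ in $\mathbb R^n\times\mathbb R^n$
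> 2. **For each iteration** $k$ **do**
> 3. $\quad(\xi_i',\eta_i')=z_{i,k}+t_ks_{i,k}$
> 4. $\quad x_{i,k+1}=\operatorname{argmin}_{y\in X_i}\ f_i(y)+\frac1{2c}\|y-\xi_i'-\eta_i'\|^2$
> 5. $\quad\bar x_i=\sum_j w_{ij}x_{j,k+1}$
> 6. $\quad e_{i,k}=(\bar x_i-\xi_i',\ \bar x_i-x_{i,k+1})$
> 7. $\quad z_{i,k+1}=z_{i,k}+\frac2{1+t_k^2}e_{i,k}$
> 8. $\quad s_{i,k+1}=\beta_k\big(s_{i,k}+\frac{2t_k}{1+t_k^2}e_{i,k}\big)$

Only Step 5 requires communication. With output $(\xi_k,\eta_k/c)$, Algorithm 1 is a linear method.

**Assumption 3 (Occasional damping).** There is $\kappa>0$ such that, for infinitely many $k$, we have $\max\{\beta_{k-1},\beta_k\}\le1-\kappa$ and $\kappa\le|t_k|\le1/\kappa$. □

Any constant pair with $t\ne0$ and $\beta<1$ qualifies. A *cycle* is a block of iterations that starts with $s=0$ and ends with $\beta=0$. The *plain step* is the cycle of length one with $t=1$, and it maps $z$ to $J(z)$. Every sequence of cycles that contains infinitely many plain steps satisfies Assumption 3.

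**Theorem 1 (Stability and optimality).** Under Assumptions 1 and 2, $(z_k,s_k)$ is bounded for every $c>0$ and every schedule. If Assumption 3 also holds, $(\xi_k,\eta_k/c)$ converges to some $(x^\star,v^\star)\in\mathcal S$. If, in addition, $\{t_k\}$ is bounded, then $x_k\to x^\star$. □

The next theorem is our main result.

**Theorem 2 (Universality and conservation law).** For a nondecreasing $r:(0,\pi/2)\to[0,\infty)$, the following are equivalent.

(a) Some linear method attains $r$.

(b) There are real polynomials $D_k$, with $\deg D_k\le k$ and $D_k(0)=1$, such that
$$\limsup_{k\to\infty}\frac1{2k}\log\max_{\sin^2\theta\le\sigma\le1}|D_k(\sigma)|\le-r(\theta)\qquad\text{for all }\theta\in(0,\pi/2).\tag6$$

(c) There is a schedule satisfying Assumption 3 with which Algorithm 1 attains $r$ for every $c>0$.

Each of these conditions implies
$$\int_0^{\pi/2}\frac{r(\theta)}{\sin^2\theta}\,d\theta\le\frac\pi2.\tag7$$
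□

For a converse that covers non-polyhedral problems, let $z^\circ$ be the point of $Z$ of least norm. We say that the *error bound* holds with angle $\theta$ if
$$\sin\theta\,\operatorname{dist}(z,Z)\le\|z-J(z)\|\qquad\text{whenever }\|z-z^\circ\|\le\|z^\circ\|.\tag8$$
If the $\varphi_i$ are piecewise linear-quadratic, $J$ is piecewise affine. The inverse of $I-J$ is then locally upper Lipschitz [15], so (8) holds for some $\theta>0$, which may depend on $c$. This includes degenerate linear and convex quadratic programs.

**Theorem 3 (Global converse).** Let $r\ge0$ be nondecreasing and satisfy (7). There is an explicit schedule, depending only on $r$ and satisfying Assumption 3, with the following properties for all $c>0$ and $\theta\in(0,\pi/6)$. On every instance satisfying (8),
$$\operatorname{dist}(z_k,Z)\le2e^{-k\,r(\theta)/19}\operatorname{dist}(z_0,Z)\qquad\text{for all }k\ge0.\tag9$$
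On every regular instance with angle at least $\theta$, (4) holds with $r(\theta)/19$ in place of $r(\theta)$. □

**Corollary 1.**

(i) Proximal-Tracking and P-EXTRA attain $r_0(\theta)=-\log\cos\theta$, for which (7) is an equality. If $r\ge r_0$ is attainable, then $r=r_0$.

(ii) At a given angle $\theta_0$, the largest value of an attainable function is $\log\frac{1+\sin\theta_0}{\cos\theta_0}$.

(iii) For $\gamma\ge0$, some positive multiple of $\theta/\log^\gamma(2/\theta)$ is attainable if and only if $\gamma>1$. □

### 3.2 Algorithm Analysis

#### 3.2.1 Reflection Structure and Energy

Let $T=2J-I$. Define $A(\xi,\eta)=\xi+\eta$ and the orthogonal projector $Q(\xi,\eta)=(\xi,0)$.

**Lemma 1.** The map $T$ is nonexpansive on $H$, and its set of fixed points is $Z$. In particular, $Z$ is closed and convex.

**PROOF.** We have $A^*x=(Wx,Lx)$. Hence $AA^*=I$, and $A^*$ is an isometry. By (2),
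$$T(z)=(2Q-I)\big(2A^*\operatorname{prox}_c(Az)-z\big).\tag{10}$$
Let $x=\operatorname{prox}_c(Az)$ and $x'=\operatorname{prox}_c(Az')$. Firm nonexpansiveness of the proximal map gives
$$\langle A^*(x-x'),z-z'\rangle\ge\|x-x'\|^2=\|A^*(x-x')\|^2 .$$
So the second factor in (10) is nonexpansive, and the first is orthogonal.

The equation $J(z)=z$ means $Lx=0$ and $\xi=x$. In that case $x=\operatorname{prox}_c(\xi+\eta)$ is equivalent to $\eta/c\in\partial\varphi(x)$. Since $\eta\in\operatorname{ran}L$, these are the conditions that define $Z$. □

**Lemma 2 (Energy).** For $z^\star\in Z$, the quantity $V_k=\|z_k-z^\star\|^2+\|s_k\|^2$ satisfies
$$V_{k+1}+(1-\beta_k^2)\|\tilde s_{k+1}\|^2\le V_k.\tag{11}$$
Consequently, $\delta_k=(\operatorname{dist}(z_k,Z)^2+\|s_k\|^2)^{1/2}$ is nonincreasing.

**PROOF.** The left-hand side of (11) is $\|z_{k+1}-z^\star\|^2+\|\tilde s_{k+1}\|^2$. By (5), it equals
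$$V_k+\frac{4\big(\langle e_k,u_k-z^\star\rangle+\|e_k\|^2\big)}{1+t_k^2}=V_k+\frac{\|T(u_k)-z^\star\|^2-\|u_k-z^\star\|^2}{1+t_k^2}.$$
Lemma 1 gives (11). The last claim follows by minimizing over $z^\star$. □

#### 3.2.2 Local Behavior on Regular Instances

**Lemma 3.** Consider a regular instance with angle at least $\theta$, and let $z^\star=(x^\star,cv^\star)\in Z$. For all small $h\in\mathbb R^{Nn}$,
$$\operatorname{prox}_c(x^\star+cv^\star+h)=x^\star+\Pi h.\tag{12}$$
On a ball $\mathcal B$ centered at $z^\star$ we have $T(z)=z^\star+U(z-z^\star)$, with $U$ orthogonal. The operator $\Sigma=(2I-U-U^*)/4$ has the same eigenvalues in $(0,1)$ as $\Pi L\Pi$, so its spectrum lies in $\{0\}\cup[\sin^2\theta,1]$. For $z\in\mathcal B$,
$$\begin{gathered}\operatorname{dist}(z,Z)=\operatorname{dist}(z-z^\star,\ker\Sigma),\\ \|z-J(z)\|\ge\sin\theta\operatorname{dist}(z,Z),\qquad \operatorname{dist}(J(z),Z)\le\cos\theta\operatorname{dist}(z,Z).\end{gathered}\tag{13}$$

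**PROOF.** See the Appendix. □

**Lemma 4 (Rate of Proximal-Tracking).** Consider a regular instance with angle at least $\theta$, and let $\omega\ge0$ be the smallest eigenvalue of $\mathcal W$. The error of (1) is $O(\rho^k)$ for every $\rho>0$ with $\rho^2>1-(1+\omega)\sin^2\theta$.

**PROOF.** We may assume $\rho<1$. Let $\tilde x_k,\tilde v_k$ be the deviations of $x_k,v_k$ from their limits. Eliminating $g_k$ from (1) gives
$$\tilde x_{k+1}-2W\tilde x_k+W^2\tilde x_{k-1}=-c(\tilde v_{k+1}-\tilde v_k).\tag{14}$$
Since $x_k=\operatorname{prox}_c(x_k+cv_k)$, equation (12) gives $\tilde x_k\in\operatorname{ran}\Pi$ and $\Pi\tilde v_k=0$ for large $k$. Thus, eventually,
$$\tilde x_{k+1}-2\Pi W\tilde x_k+\Pi W^2\tilde x_{k-1}=0.\tag{15}$$

The subspace $E=\operatorname{ran}\Pi\cap\ker L$ and its orthogonal complement are invariant under $\Pi$ and $W$. The component of $\tilde x_k$ in $E$ has zero second difference and tends to zero, so it vanishes.

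Let $q$ be a characteristic root of (15) on $\operatorname{ran}\Pi\cap E^\perp$, with complex unit eigenvector $a$. Then $q^2-2m_1q+m_2=0$, where $m_j=a^*W^ja$. Because $m_1^2\le m_2$, we obtain
$$|q|^2=m_2=1-a^*(I+W)La\le1-(1+\omega)\sin^2\theta .$$
Hence $\tilde x_k=O(\rho^k)$. Summing (14) from $k$ to infinity gives $\tilde v_k=O(\rho^k)$. □

#### 3.2.3 From Linear Methods to Polynomials

The sharp constant in (7) comes from the determinant of the primal-dual error map, whose degree grows by at most one per proximal step.

**Lemma 5.** For every linear method there are real polynomials $D_k$, with $\deg D_k\le k$ and $D_k(0)=1$, with the following property. For each $\theta\in(0,\pi/2)$ there are two regular instances of angle $\theta$ on which the errors $\varepsilon'_k,\varepsilon''_k$ satisfy $|D_k(\sin^2\theta)|\le\varepsilon_k'\varepsilon_k''$ for all $k$.

**PROOF.** *The instances.* Choose $N\ge2$ and $\psi\in(0,\pi/4]$ with $\cos^2\theta=\frac2N\cos^2\psi$. This is possible because the intervals $[1/N,2/N)$ cover $(0,1)$. Take $n=2$ and $\mathcal W=\mathbb 1\mathbb 1^\top/N$.

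Let $E_1$ and $E_2$ be the lines spanned by $(\cos\psi,\sin\psi)$ and $(\cos\psi,-\sin\psi)$, and let $E_i=\{0\}$ for $i\ge3$. Let $\Pi$ be the orthogonal projector onto $E_1\times\dots\times E_N$. On its range, $\Pi W\Pi$ has eigenvalues $\frac2N\cos^2\psi\ge\frac2N\sin^2\psi$. Hence the smallest positive eigenvalue of $\Pi L\Pi$ is $\sigma=\sin^2\theta$.

Set
$$a=\mathbb 1\otimes(1,0)^\top/\sqrt N,\qquad b=L\Pi a/(\sin\theta\cos\theta).$$
Since $W\Pi a=\cos^2\theta\,a$, these vectors are orthonormal and $\Pi a=\cos^2\theta\,a+\sin\theta\cos\theta\,b$. Their span is invariant under $W$ and $\Pi$. In the basis $(a,b)$,
$$W=\operatorname{diag}(1,0),\qquad\Pi=\nu\nu^\top,\qquad\nu=(\cos\theta,\sin\theta)^\top .$$

For $\chi\in\mathbb R^2$, let $X_i=\chi_1a_i+E_i$ and $f_i(y)=\chi_2b_i^\top y$. The subdifferentials are affine subspaces, so this instance is regular. It has angle $\theta$, and
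$$\mathcal S=\{\chi_1a\}\times\big(\chi_2b+\ker\Pi\cap\ker W\big),\qquad\operatorname{prox}_c(u)=\chi_1a+\Pi(u-\chi_1a-c\chi_2b).$$
The vector $b$ is a combination of $a$ and $\Pi a$, so it is orthogonal to $\ker\Pi\cap\ker W$. Therefore $\varepsilon_k\ge\|M\chi\|$, where the $2\times2$ matrix $M$ is defined by
$$M\chi=(\chi_1-a^\top\hat x_k,\ \chi_2-b^\top\hat v_k)^\top .$$
Choosing $\chi=(1,0)^\top$ and $\chi=(0,1)^\top$, Hadamard's inequality gives $|\det M|\le\varepsilon_k'\varepsilon_k''$.

*The determinant.* All vectors in (3) lie in the span of $a$ and $b$, and in coordinates $x_j=(\chi_1,0)^\top+h_j\nu$ with $h_j\in\mathbb R$. Put $\Delta=\operatorname{diag}(\cos\theta,\sin\theta)$. Substitution in (3) gives
$$h=Gh+B\Delta\chi,\qquad M\chi=K\chi-\Delta Ch,$$
where

- $G\in\mathbb R^{k\times k}$ is strictly lower triangular, with $G_{jl}=(1-\sigma)\Lambda_{jl}(1)+\sigma\Lambda_{jl}(0)$;
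- the $j$-th row of $B\in\mathbb R^{k\times2}$ is $\big(\sum_{l<j}\Lambda_{jl}(1)-1,\ -c_j\big)$;
- the $l$-th column of $C\in\mathbb R^{2\times k}$ is $(\Phi_{kl}(1),\Psi_{kl}(0))^\top$;
- $K=\operatorname{diag}\big(1-\sum_l\Phi_{kl}(1),\ 1\big)$.

Thus $\Delta^{-1}M\Delta=K-C(I-G)^{-1}B\Delta^2$. Since $\det(I-G)=1$, the Schur complement formula yields
$$\det M=\det\begin{bmatrix}I-G&B\operatorname{diag}(1-\sigma,\sigma)\\ C&K\end{bmatrix}=:D_k(\sigma).$$
This matrix depends on the instance only through $\sigma$. Its first $k$ rows are affine in $\sigma$ and its last two are constant, so $\deg D_k\le k$.

At $\sigma=0$, the last column is the last coordinate vector, and the first column of $B$ equals $-(I-G)\mathbb 1$. Hence $D_k(0)=K_{11}+\sum_l\Phi_{kl}(1)=1$. □

**Lemma 6 (Logarithmic integral).** Let $D(\sigma)=\prod_{j=1}^k(1-\lambda_j\sigma)$ with $\lambda_j\in\mathbb C$. Taking square roots with nonnegative real part,
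$$\int_0^{\pi/2}\frac{-\log|D(\sin^2\theta)|}{\sin^2\theta}\,d\theta=\pi\sum_{j=1}^k\Big(1-\operatorname{Re}\sqrt{1-\lambda_j}\Big)\le\pi k .$$

**PROOF.** See the Appendix. □

If all $k$ zeros of $D$ lie in $(0,1]$, the integral equals $\pi k$ wherever they are placed. This is the conserved quantity behind (7).

#### 3.2.4 From Polynomials to Schedules

**Lemma 7 (Synthesis).** Let $d\ge1$ and $\epsilon>0$. Let $p$ be a real polynomial with $\deg p\le d$, $p(1)=1$, and $|p|\le1$ on the unit circle. There are a cycle of length $d$ and a real polynomial $\hat p$, with $|\hat p|\le|p|+\epsilon$ on the circle, such that the following holds. If $U$ is linear and $T(u_k)=z^\star+U(u_k-z^\star)$ throughout the cycle, then the cycle maps $z$ to $z^\star+\hat p(U)(z-z^\star)$.

**PROOF.** For a unit vector $\nu\in\mathbb R^2$, let $R_\nu(\zeta)=I+(\zeta-1)\nu\nu^\top$. This matrix is unitary when $|\zeta|=1$, and $R_\nu(1)=I$. Under the hypothesis on $T$, one iteration of (5) sends $(z_k-z^\star,s_k)$ to $(z_{k+1}-z^\star,\tilde s_{k+1})$ through the block operator $R_\nu(U)$, with $\nu=(1,t_k)^\top/\sqrt{1+t_k^2}$.

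We now use the lossless factorization of [21]. On the circle, $1-|p|^2$ is a nonnegative cosine polynomial. By the Fejér–Riesz theorem [20, Section 1.2], it equals $|q|^2$ for a real polynomial $q$ of degree at most $d$. The vector
$$F(\zeta)=(p(\zeta),q(\zeta))^\top=\sum_{l=0}^mF_l\zeta^l,\qquad F_m\ne0,$$
has unit norm on the circle, and $F(1)=(1,0)^\top$.

If $m\ge1$, the coefficient of $\zeta^m$ in $F(1/\zeta)^\top F(\zeta)=1$ gives $F_0^\top F_m=0$. With $\nu=F_m/\|F_m\|$, the vector
$$R_\nu(\zeta)^{-1}F(\zeta)=(I-\nu\nu^\top)F(\zeta)+\zeta^{-1}\nu\nu^\top F(\zeta)$$
is therefore a polynomial of degree less than $m$. It still has unit norm on the circle and value $(1,0)^\top$ at 1. By induction, $F$ is a product of at most $d$ factors $R_\nu$ applied to $(1,0)^\top$.

Each factor with $\nu_1\ne0$ is realized by $t=\nu_2/\nu_1$. A factor with $\nu_1=0$ is approximated, uniformly on the circle, by taking $t$ large. Append steps with $t=0$ until the length is $d$; each multiplies the first component by $\zeta$. Finally, use $\beta=0$ in the last iteration and $\beta=1$ in the others. □

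### 3.3 Proof of Theorem 1

Inequality (11) gives boundedness, and also $(1-\beta_k^2)\|\tilde s_{k+1}\|^2\to0$. Along the indices of Assumption 3, both $s_k$ and $\tilde s_{k+1}$ therefore tend to zero. By (5) and the bounds on $|t_k|$, so do $e_k$ and $u_k-z_k$.

Let $z^\star$ be a cluster point of $z_k$ along these indices. Since $J$ is continuous, $z^\star\in Z$. The corresponding $V_k$ is nonincreasing and tends to zero along a subsequence. Hence $z_k\to z^\star$ and $s_k\to0$. If $\{t_k\}$ is bounded, then $u_k\to z^\star$ and $x_{k+1}=\operatorname{prox}_c(Au_k)\to x^\star$. □

### 3.4 Proof of Theorem 2

*(c) implies (a)* because Algorithm 1 is a linear method.

*(a) implies (b).* We use the following consequence of the Remez inequality [6, Section 5.1]. If a polynomial of degree at most $k$ is bounded in modulus by $m$ on a subset of an interval, of relative measure at least $1-\epsilon$, then on the whole interval it is bounded by
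$$m\left(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\right)^k.\tag{16}$$

Take $D_k$ from Lemma 5, and fix $\theta$ and $\rho<r(\theta)$. By (4), the sets
$$\{\sigma\in[\sin^2\theta,1):\ |D_k(\sigma)|\le e^{-2\rho k}\text{ for all }k\ge k_0\}$$
increase to $[\sin^2\theta,1)$ as $k_0\to\infty$. So, for every $\epsilon\in(0,1)$, the bound (16) holds on $[\sin^2\theta,1]$ with $m=e^{-2\rho k}$ for all large $k$. Letting $\epsilon\downarrow0$ and $\rho\uparrow r(\theta)$ proves (6).

*Normalization.* In (b) we may assume that $|D_k|\le1$ on $[0,1]$. To see this, let $\sigma_k$ maximize $|D_k|$ on $[0,1]$, and replace $D_k$ by
$$\sigma\mapsto D_k\big(\sigma_k+(1-\sigma_k)\sigma\big)/D_k(\sigma_k).$$
The new polynomial equals 1 at zero and is bounded by 1 on $[0,1]$. Since $|D_k(\sigma_k)|\ge1$ and $\sigma\le\sigma_k+(1-\sigma_k)\sigma\le1$, none of the maxima in (6) increases.

*(b) implies (7).* After normalization, the functions $-\frac1{2k}\log|D_k(\sin^2\theta)|$ are nonnegative, and their lower limit is at least $r(\theta)$. Fatou's lemma and Lemma 6 give (7).

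*(b) implies (c).* For $j\ge1$ and normalized $D_j$, set
$$p_j(\zeta)=\zeta^jD_j\big((2-\zeta-\zeta^{-1})/4\big).$$
This real polynomial has degree at most $2j$, with $p_j(1)=1$ and $|p_j(e^{2\mathrm i\vartheta})|=|D_j(\sin^2\vartheta)|\le1$. Lemma 7 with $\epsilon=e^{-j^2}$ provides a cycle of length $2j$. Let $\tau_j$ be the largest $|t|$ in this cycle.

A *round of stage $j$* is a plain step followed by this cycle. Run the stages in order, and let stage $j$ consist of $n_j=j+\lceil\tau_{j+1}\rceil$ rounds. This schedule satisfies Assumption 3 and depends neither on the instance nor on $c$.

Fix a regular instance with angle at least $\theta$. By Theorem 1, $z_k\to z^\star\in Z$. Let $\mathcal B$ be the ball of Lemma 3. By (13), every sufficiently late plain step multiplies $\delta_k$ by at most $\cos\theta$. Hence, for large $j$ and throughout stage $j+1$,
$$\|u_k-z_k\|\le\tau_{j+1}\delta_k\le n_j(\cos\theta)^{n_j}\delta_0 .$$
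The right-hand side tends to zero, so eventually all points $u_k$ lie in $\mathcal B$ and Lemma 7 applies.

The operator $U$ is orthogonal, and its eigenvalues on $(\ker\Sigma)^\perp$ have the form $e^{2\mathrm i\vartheta}$ with $\sin^2\vartheta\ge\sin^2\theta$. By (13), a late round of stage $j$ therefore multiplies $\delta_k$ by at most
$$\max_{\sin^2\theta\le\sigma\le1}|D_j(\sigma)|+e^{-j^2}.$$
For any $\rho<r(\theta)$, this is at most $e^{-\rho(2j+1)}$ for large $j$, by (6).

A round lasts $2j+1$ iterations, and $k\ge j^2-1$ during stage $j$. The unfinished round at time $k$ thus has length $O(\sqrt k)$. It follows that $\log\delta_k\le-\rho k+O(\sqrt k)$. Since $\varepsilon_k$ is at most a constant times $\delta_k$, this proves (4). □

**Remark 1.** The instances of Lemma 5 with $\theta\le\pi/4$ can be taken with $N=2$. Applying the proof of (7) to $D_k(\sigma/2)$ shows that $\int_0^{\pi/4}r(\theta)\theta^{-2}d\theta$ is finite even for methods designed only for this two-agent network.

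### 3.5 Proof of Theorem 3

*Halpern cycles.* For $d\ge1$, let $t_l=\sqrt{(d-l)/(l+1)}$ for $0\le l\le d$. Consider the cycle with coefficients $t_l$ and $\beta_l=t_{l+1}/t_l$ for $0\le l<d$. For $d=1$ this is the plain step.

Number the iterates from the start of the cycle, and put $u_d=z_d$. Induction in (5) gives $s_l=t_l(z_l-z_0)$, so $u_l-z_0=(1+t_l^2)(z_l-z_0)$. Since $1+t_l^2=(d+1)/(l+1)$,
$$u_{l+1}=\tfrac1{l+2}\,u_0+\tfrac{l+1}{l+2}\,T(u_l).$$
This is Halpern's iteration. For nonexpansive $T$ and any fixed point $z^\star$, it satisfies $\|u_d-T(u_d)\|\le2\|u_0-z^\star\|/(d+1)$ [11]. Hence
$$\|z_d-J(z_d)\|\le\operatorname{dist}(z_0,Z)/(d+1).$$
By (11), all estimates produced by Algorithm 1 stay in the ball of (8). So, under (8), a cycle with $d\sin\theta\ge2$ at least halves the distance from $Z$.

*Interleaving.* Take weights $\mu_j\ge0$ with $\mu_0>0$ and $\sum_j\mu_j\le1$. For every $j$ with $\mu_j>0$ and every $m\ge1$, create a Halpern cycle of length $2^j$ with deadline $m2^j/\mu_j$. Run the cycles in order of deadline, breaking ties by length. Plain steps occur infinitely often, so Assumption 3 holds.

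The cycles with deadline at most $k$ have total length $\sum_j2^j\lfloor k\mu_j/2^j\rfloor\le k$, so they are complete by iteration $k$. Since $\delta_k$ is nonincreasing,
$$\operatorname{dist}(z_k,Z)\le2^{-\lfloor k\mu_j/2^j\rfloor}\operatorname{dist}(z_0,Z)\qquad\text{whenever }2^j\sin\theta\ge2.\tag{17}$$

*Choice of the weights.* Let $\theta_j=\arcsin2^{2-j}$ for $j\ge2$. For $j\ge3$,
$$\int_{\theta_j}^{\theta_{j-1}}\frac{r(\theta)}{\sin^2\theta}\,d\theta\ge r(\theta_j)\int_{\theta_j}^{\theta_{j-1}}\frac{\cos\theta}{\sin^2\theta}\,d\theta=2^{j-3}r(\theta_j).$$
By (7), $\sum_{j\ge3}2^jr(\theta_j)\le4\pi<13$. We can therefore take
$$\mu_0=1-\tfrac{4\pi}{13},\qquad\mu_1=\mu_2=0,\qquad\mu_j=\tfrac1{13}2^jr(\theta_j)\quad(j\ge3).$$
For $\theta<\pi/6$, the index $j=\lceil\log_2(2/\sin\theta)\rceil$ satisfies $j\ge3$ and $\theta<\theta_j$. Then (17) gives (9), because $(\log2)/13>1/19$.

The error bound was used only at the ends of cycles. On a regular instance with angle at least $\theta$, Theorem 1 and (13) supply it for all but finitely many cycles. This proves the last claim. □

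### 3.6 Proof of Corollary 1

(i) Proximal-Tracking attains $r_0$ by Lemma 4. P-EXTRA consists of plain steps, so it attains $r_0$ by Theorem 1 and (13). Lemma 6 with $D(\sigma)=1-\sigma$ gives equality in (7). An attainable $r\ge r_0$ thus equals $r_0$ almost everywhere. Since $r$ is monotone and $r_0$ is continuous, they agree everywhere.

(ii) Let $\sigma_0=\sin^2\theta_0$. Applying (16) on $[0,1]$ with $\epsilon=\sigma_0$, and using $D_k(0)=1$, gives
$$\max_{\sigma_0\le\sigma\le1}|D_k(\sigma)|\ge\Big(\frac{1-\sin\theta_0}{1+\sin\theta_0}\Big)^k .$$
Together with (6), this is the upper bound. Conversely, let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and take
$$D_k(\sigma)=\mathcal T_k\Big(\frac{1+\sigma_0-2\sigma}{1-\sigma_0}\Big)\Big/\mathcal T_k\Big(\frac{1+\sigma_0}{1-\sigma_0}\Big).$$
These polynomials are bounded by 1 on $[0,1]$. They satisfy (6) for the function that is zero below $\theta_0$ and has the stated value from $\theta_0$ on.

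(iii) For this bounded increasing function, the integral in (7) is finite exactly when $\gamma>1$. Necessity follows from Theorem 2. Sufficiency follows from Theorem 3 applied to a small multiple. Angles $\theta\ge\pi/6$ are covered by the guarantee at $\pi/7$, after reducing the multiple once more. □

## 4 Examples

The statements in this section are consequences of the formulas above, and involve no simulation.

Consider first the random linear programs of [7, Section 4]. Almost surely, a solvable one has a unique solution with exactly $n$ active constraints, which are linearly independent and have positive multipliers. It is therefore regular. The recursion (15) and the operator $U$ do not involve $c$, which explains why the slopes reported in [7] do not change with the penalty.

By Lemma 3, the slowest mode of P-EXTRA on such a program has modulus exactly $\cos\theta$. By Lemma 4, every mode of (15) has squared modulus at most $\cos^2\theta-\omega\sin^2\theta$. Thus the asymptotic contraction factor of Proximal-Tracking is never larger than that of P-EXTRA, and it is strictly smaller when $\mathcal W\succ0$ and $\theta<\pi/2$. This accounts for the ordering observed in [7].

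Next, take the instance of Lemma 5 with $N=2$, $\theta=10^{-5}$ and $\chi=(1,0)^\top$. Here $W^2=W$, so both algorithms generate the same $x_k$ when started from zero. The map $J$ is affine, and (8) holds with the same angle.

| Method | Uses $\theta$ | Long-run iterations per halving of the error |
|---|---|---|
| Proximal-Tracking, P-EXTRA | no | about $1.4\cdot10^{10}$ |
| Algorithm 1, by (17) with $\mu_j=\frac1{(j+1)(j+2)}$ and $j=18$ | no | fewer than $10^8$ |
| Algorithm 1, by Corollary 1(ii) and Theorem 2(c) | yes | fewer than $7\cdot10^4$ |

## 5 Conclusion

On strictly complementary linear programs, the primal-dual rate guarantees of linear non-adaptive proximal methods share the fixed budget (7). Proximal-Tracking uses all of it, and its exponent is quadratic in the angle on ill-conditioned problems. Proximal-Lattice realizes every attainable allocation of this budget while retaining convergence under Assumptions 1 and 2. In particular, it reduces the cost per digit from order $\theta^{-2}$ to order $\theta^{-1}\log^\gamma(1/\theta)$ for any $\gamma>1$, with no tuning and no extra messages. No linear non-adaptive method reaches $\gamma=1$.

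Theorem 2 is asymptotic and does not bound the transient of its schedules. For degenerate or non-polyhedral problems with an error bound, we have determined the attainable rates only up to the constant in Theorem 3. Whether the exact rates of Theorem 2 can be achieved on those problems remains open.

## Appendix

### Proof of Lemma 3

*The proximal map.* Since $\varphi$ is polyhedral, for small $h$ we have
$$\varphi(x^\star+h)=\varphi(x^\star)+\sup_{v\in\partial\varphi(x^\star)}v^\top h .$$
All $v\in\partial\varphi(x^\star)$ give the same value of $v^\top\Pi h$. Hence $\partial\varphi(x^\star)\subseteq\partial\varphi(x^\star+\Pi h)$ for small $h$. By strict complementarity, $v^\star+(I-\Pi)h/c\in\partial\varphi(x^\star)$ for small $h$. These two facts give the optimality condition for (12).

*The spectrum.* Because $AA^*=I$, the operator $P=A^*\Pi A$ is an orthogonal projector. By (10) and (12), $T$ is affine on a ball $\mathcal B$ around $z^\star$, with orthogonal linear part $U=(2Q-I)(2P-I)$.

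Expanding gives $\Sigma=(P-Q)^2$. This operator has spectrum in $[0,1]$ and commutes with $P$ and $Q$. Moreover,
$$\Sigma P=P(I-Q)P=A^*\Pi L\Pi A .$$
Since $A^*$ is an isometry, the nonzero eigenvalues of $\Sigma$ on $\operatorname{ran}P$ are those of $\Pi L\Pi$. If an eigenspace of $\Sigma$ meets $\operatorname{ran}P$ only at zero, then $P$ vanishes on it and $\Sigma=Q$ there, so its eigenvalue is 0 or 1. This proves the claim on the eigenvalues.

*The distances.* For $z\in\mathcal B$ and $h=z-z^\star$,
$$\|z-J(z)\|^2=\tfrac14\|(I-U)h\|^2=\langle h,\Sigma h\rangle .$$
So $Z$ and $z^\star+\ker\Sigma$ coincide inside $\mathcal B$. Both sets are closed, convex and contain $z^\star$, so the projections of $z$ onto them lie in $\mathcal B$. This gives the equality in (13), and the first inequality follows from the spectrum of $\Sigma$.

Finally, nonexpansiveness of $T$ implies
$$\|J(z)-z'\|^2\le\|z-z'\|^2-\|z-J(z)\|^2\qquad\text{for all }z'\in Z.$$
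Taking $z'$ nearest to $z$ gives the second inequality. □

### Proof of Lemma 6

By additivity it suffices to treat one factor $1-\lambda\sigma$. Write $\sqrt{1-\lambda}=\alpha=\alpha_1+\mathrm i\alpha_2$ with $\alpha_1\ge0$. The integrand is bounded near $\theta=0$ and has at most logarithmic singularities, so it is integrable. The substitution $y=\cot\theta$ gives
$$\int_0^{\pi/2}\frac{\log|1-\lambda\sin^2\theta|}{\sin^2\theta}\,d\theta=\int_0^\infty\log\frac{|y^2+\alpha^2|}{y^2+1}\,dy .$$
An antiderivative of $\frac12\log(y^2+\alpha_1^2)$ is
$$\tfrac y2\log(y^2+\alpha_1^2)-y+\alpha_1\arctan(y/\alpha_1),$$
where the last term is read as zero if $\alpha_1=0$. Therefore, as $R\to\infty$,
$$\int_0^R\log|y^2+\alpha^2|\,dy=\frac12\int_{-R}^R\log\big((y-\alpha_2)^2+\alpha_1^2\big)\,dy=2R\log R-2R+\pi\alpha_1+o(1).$$
Subtracting the same expression for $\alpha=1$ leaves $\pi(\alpha_1-1)$, which is the claimed identity. □
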